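\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\mV}{\mathbb V}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\bE}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\sF}{\mathscr F}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\allowdisplaybreaks

\title[Filtering beyond the Hellinger condition]{Nonlinear filtering with correlated L\'evy noises beyond the Hellinger condition}
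\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35; 60G57; 60H15}
\thanks{{\it Keywords:} Nonlinear filtering; correlated L\'evy noises; the Zakai equation; exact recovery; Dalang's condition; nonuniqueness in law}

\begin{abstract}
A jump diffusion is observed through a correlated Brownian channel and a point process. The relative intensity $\lambda\in[\iota,1]$, $\iota>0$, of the point process need not satisfy the usual Hellinger condition. We ask only that the overlap $R(x,x')=\int(1-\lambda(x,u))(1-\lambda(x',u))\nu(\dif u)$ be bounded on each set $\{|x-x'|\ge r\}$. First, we prove that the Zakai and Kushner-Stratonovich equations hold if the filter never degenerates to a point mass. We then classify the spatially homogeneous systems with detectors of bounded range, a bounded initial density, and a L\'evy signal whose unobserved part has densities $O(1/t)$ as $t\to0$. This covers nondegenerate Brownian motion with arbitrary L\'evy jumps in dimensions one and two. For these systems the Zakai equation has a nonnegative solution if and only if a Schr\"odinger form with potential $-R$ is bounded below, and otherwise the observations determine the signal exactly. Finally, when a solution exists, it is unique, pathwise or in law, if and only if Dalang's condition holds. A planar example has all three regimes and an explicit critical intensity.
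\end{abstract}

\maketitle

\section{Introduction}

In a filtering problem a signal $X$ is hidden, a related process $Y$ is observed, and one looks for the conditional law $\pi_t$ of $X_t$ given the observations up to time $t$. The filter $\pi_t$ is described by the Kushner-Stratonovich equation, and its unnormalized version by the Zakai equation. The basic questions are whether these equations hold and whether they determine the filter.

For observations with jumps, such questions are studied in \cite{cc,gg,q,qd}. A general uniqueness method is given in \cite{ko}, and recent results for unbounded coefficients are in \cite{xxy}. The usual route to the Zakai equation is a Girsanov transformation which removes the signal from the observation. For a point process with intensity $\lambda(X_{t-},u)\dif t\,\nu(\dif u)$ and $\lambda\le1$, this needs the Hellinger condition
\begin{equation}\label{hel}
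\int(1-\lambda(x,u))^2\nu(\dif u)<\infty .
\end{equation}
Qiao \cite{q} derives both equations for correlated L\'evy noises under a hypothesis which implies (\ref{hel}), and then studies pathwise uniqueness and uniqueness in joint law. Here we ask how far that theory extends when (\ref{hel}) is dropped.

Our system is the following version of the one in \cite{q}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X_t&=b_1(t,X_t)\dif t+\sigma_0(t,X_t)\dif B_t+\sigma_1(t,X_t)\dif W_t+\int f_1(t,X_{t-},u)\tilde N_p(\dif t,\dif u),\\
\dif\tilde W_t&=h(t,X_t)\dif t+\dif W_t .
\end{aligned}\right.
\end{equation}
The observation is $Y=(\tilde W,N)$, where $N$ is a point process with intensity $\lambda(X_{t-},u)\dif t\,\nu(\dif u)$ and $0<\iota\le\lambda\le1$. Put
$$
g_u(x):=1-\lambda(x,u),\qquad R(x,x'):=\int g_u(x)g_u(x')\nu(\dif u).
$$
We assume that $R$ is bounded on $\{|x-x'|\ge r\}$ for each $r>0$, but we allow $R(x,x)=\infty$ for all $x$. In that case the law of $N$ given $X$ is singular to the Poisson law with intensity $\dif t\,\nu(\dif u)$. Nevertheless both equations survive, provided that the filter does not degenerate to a point mass (Theorems \ref{ac} and \ref{eqs}).

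The main results concern homogeneous systems. In these, $h=0$ and $X_t=X_0+\xi_t+\sigma_1W_t$, where $X_0$ has a bounded density and $\xi$ is a L\'evy process in $\mR^n$ whose densities are bounded by $K(1+1/t)$. This bound forces $n\le2$. The detectors are translation invariant and have bounded range, so that $R(x,x')=R(x-x')$. Let $\eta$ be the difference of two independent copies of $\xi$, and let $\cD$ be its Dirichlet form. Consider two conditions:
\begin{align*}
({\bf S})\qquad&\int Rf^2\dif x\le\cD(f)+C\int f^2\dif x\quad\text{for some $C$ and all }f\in C_c^\infty(\mR^n);\\
({\bf D})\qquad&\int_0^1\mE R(\eta_t)\dif t<\infty .
\end{align*}
The second is Dalang's condition \cite{d,fk}, and it implies the first. Theorems \ref{exist}, \ref{uniq} and \ref{nonuniq} and Proposition \ref{reg} give the following classification.
\begin{enumerate}
\item If ({\bf D}) holds, the unnormalized filter is the only solution of the Zakai equation, and it has a square integrable density.
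\item If ({\bf S}) holds and ({\bf D}) fails, the unnormalized filter still solves the Zakai equation, but it is a singular measure. Pathwise uniqueness and uniqueness in law fail on every time interval $[0,T]$.
\item If ({\bf S}) fails, the Zakai equation has no solution on any $[0,T]$, and $\pi_t=\delta_{X_t}$.
\end{enumerate}
Solutions here are nonnegative measure-valued weak solutions, with no moment condition. Example \ref{discs} exhibits the three cases in the plane. The boundary for exact recovery does not move when bounded measurable $b_1$ and $h$ are added, provided that $\sigma_0\sigma_0^*$ is invertible (Corollary \ref{drift}).

There is also a motivation from stochastic partial differential equations. The homogeneous Zakai equation is a parabolic Anderson model whose noise has covariance $R$, and its solution is a polymer partition function of the type considered in \cite{cy}. For Gaussian noise, well-posedness under ({\bf D}) is classical \cite{d,fk}, and case (1) adapts it. The closest earlier work beyond ({\bf D}) is that of Mueller and Tribe \cite{mt}. They construct singular measure-valued solutions for the covariance $c|x|^{-2}$ with $n\ge3$ and $c$ small. Critical fractional noises are treated in \cite{ch}. In the plane, Caravenna, Sun and Zygouras \cite{csz17,csz19,csz23} find a phase transition and a critical limit when the noise is weakened as its correlation length shrinks. Our noise is fixed and no scaling form is assumed for $R$. To our knowledge, the necessity of ({\bf S}) for existence and of ({\bf D}) for uniqueness are new. Thresholds for detecting or recovering signals in other models appear in \cite{achz,lpp}, and the link between nondegenerate multiplicative chaos and absolute continuity is developed in \cite{sh}.

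We now describe the methods. Theorem \ref{ac} rests on an inequality which bounds $\iint R\,\dif\pi_t\dif\pi_t$ by the brackets of the filter as long as $\pi_t$ stays away from point masses. For homogeneous systems we measure the strength of a part of the observation by a single number $\tau$, and we bound third moments in terms of $\tau$ alone. The expansion behind this bound comes from \cite{csz19}, and its summation is related to the estimates for point interactions in \cite{dft,gqt}. If ({\bf S}) fails, the observation contains infinitely many disjoint parts of equal strength on shrinking time scales. Averaging their local likelihoods reconstructs the signal. If only ({\bf D}) fails, we add a very fine auxiliary sensor. Its noise disappears from the equation in the limit, while its effect on the solution remains.

Section \ref{gen} deals with the general system. Section \ref{ex} contains the criterion for existence and exact recovery, and Section \ref{un} the criterion for uniqueness. Section \ref{con} gives an extension and the example. Three lemmas and Proposition \ref{reg} are proved in the appendix.

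We write $\mu(F)=\int F\dif\mu$, and $\|\cdot\|_r$ is the norm of $L^r(\mR^n)$. The letter $C$ stands for a finite constant, not always the same one.

\section{Nonlinear filtering problems without the Hellinger condition}\label{gen}

This section treats the system (\ref{sys}) in any dimension.

\subsection{The framework}

Let $B,W$ be Brownian motions and let $N_p$ be a Poisson random measure with intensity $\dif t\,\nu_1(\dif u)$. They are independent of each other and of $X_0$. Put $\tilde N_p:=N_p-1_{\mU_1}\dif t\,\nu_1(\dif u)$, where the complement of $\mU_1$ has finite $\nu_1$-measure. Let $X$ solve the first equation of (\ref{sys}) in $\mR^n$. Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mU$. Conditionally on $(X,B,W,N_p)$, let $N$ be a Poisson random measure with intensity $\lambda(X_{t-},u)\dif t\,\nu(\dif u)$. All coefficients are Borel, and we assume:

\medskip
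\noindent$({\bf H}_X)$ The function $h$ is bounded, and for every $T$
$$
\mE\int_0^T\Big(|b_1|+\|\sigma_0\|^2+\|\sigma_1\|^2+\int_{\mU_1}|f_1|^2\dif\nu_1\Big)(s,X_s)\,\dif s<\infty .
$$
$({\bf H}_\lambda)$ There is $\iota\in(0,1)$ with $\iota\le\lambda\le1$, and $\sup_{|x-x'|\ge r}R(x,x')<\infty$ for every $r>0$.
\medskip

For $F\in C_b^2(\mR^n)$ the generator of $X$ is
\begin{align*}
\cL_sF={}&b_1\cdot\nabla F+\tfrac12\operatorname{tr}\big((\sigma_0\sigma_0^*+\sigma_1\sigma_1^*)\nabla^2F\big)\\
&+\int\big[F(\cdot+f_1)-F-1_{\mU_1}f_1\cdot\nabla F\big]\dif\nu_1 .
\end{align*}
Let $(\sF^Y_t)$ be the usual augmentation of the filtration of $Y=(\tilde W,N)$, and let $\pi_t$ be the c\`adl\`ag version of the law of $X_t$ given $\sF^Y_t$. In this filtration $\bar W_t:=\tilde W_t-\int_0^t\pi_s(h)\dif s$ is a Brownian motion, and $\bar N:=N-\pi_{t-}(\lambda(\cdot,u))\dif t\,\nu(\dif u)$ is the compensated measure of $N$. The \emph{energy} of a finite measure $\mu$ is
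$$
\cE(\mu):=\int_{\mU}|\mu(g_u)|^2\nu(\dif u).
$$
For $\mu\ge0$ it equals $\iint R\,\dif\mu\dif\mu$.

\subsection{The reference measure}

On the canonical space of $Y$, let $\tP$ be the law under which $\tilde W$ is a Brownian motion and $N$ is an independent Poisson random measure with intensity $\dif t\,\nu(\dif u)$. Put $\tilde N:=N-\dif t\,\nu(\dif u)$. Denote by $P_T$ and $Q_T$ the laws of $Y|_{[0,T]}$ under $\mP$ and $\tP$.

\begin{theorem}[The absolute continuity]\label{ac}
Assume $({\bf H}_X)$ and $({\bf H}_\lambda)$. Let $\Omega_T$ be the event that none of the measures $\pi_t,\pi_{t-}$, $t\le T$, is a point mass. Then $\mP(\{Y|_{[0,T]}\in\cdot\}\cap\Omega_T)\ll Q_T$. In particular, $P_T\ll Q_T$ if $\mP(\Omega_T)=1$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We bound the gains of the filter. Let $F(x)$ be $\cos(q\cdot x)$ or $\sin(q\cdot x)$. Then $M_t:=\pi_t(F)-\pi_0(F)-\int_0^t\pi_s(\cL_sF)\dif s$ is an $(\sF^Y_t)$-martingale. It\^o's formula for $\pi_t(F)^2$ and localization give
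$$
\mE M_T^2\le1+2\mE\int_0^T|\cL_sF(X_s)|\dif s\le C(1+|q|^2).
$$
Let $\nu(A)<\infty$ and $N^A_t:=N((0,t]\times A)$. Since $X$ and $N^A$ have no common jumps, $F(X_t)N^A_t$ has drift $N^A_t\cL_tF(X_t)+F(X_t)\int_A\lambda(X_t,u)\nu(\dif u)$. Project this on $(\sF^Y_t)$ and compare with the product rule for $\pi_t(F)N^A_t$. The result is
$$
\langle M,\bar N((0,\cdot]\times A)\rangle_t=\int_0^t\!\int_Ac_s(u)\nu(\dif u)\dif s,\qquad c_s(u):=\pi_{s-}(F)\pi_{s-}(g_u)-\pi_{s-}(Fg_u).
$$
This holds for every set of finite measure. Hence $J:=\int_0^T\int_Ac\,\dif\bar N$ satisfies $\mE J^2\le\mE\int_0^T\int_Ac^2\dif\nu\dif s=\mE[M_TJ]$, and the Cauchy-Schwarz inequality yields
\begin{equation}\label{gain}
\mE\int_0^T\!\int_Ac_s(u)^2\nu(\dif u)\dif s\le C(1+|q|^2),
\end{equation}
with $C$ independent of $A$.

{\bf Step 2.} We bound the energy. Regard $\mathbf e(x):=(q\mapsto e^{iq\cdot x})$ as a unit vector in $L^2$ of the standard Gaussian law. Then $\|\mathbf e(x)-\mathbf e(x')\|^2=2(1-e^{-|x-x'|^2/2})$. For a probability measure $\pi$ put
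$$
d(\pi):=1-\|\pi(\mathbf e)\|,\qquad k_\pi(x,x'):=\re\langle\mathbf e(x)-\pi(\mathbf e),\mathbf e(x')-\pi(\mathbf e)\rangle .
$$
The function $d$ is weakly continuous and vanishes only at point masses. Since $\|\mathbf e(x)-\pi(\mathbf e)\|\ge d(\pi)$, polarization gives $k_\pi(x,x')\ge d(\pi)^2-\min(1,|x-x'|^2/2)$. Thus
\begin{equation}\label{kpi}
k_\pi(x,x')\ge\frac1{2l^2}-1_{\{|x-x'|\ge1/l\}}\qquad\text{if }d(\pi)\ge1/l .
\end{equation}
Add (\ref{gain}) for the cosine and the sine, and average over a standard Gaussian $q$. With $R_A(x,x'):=\int_Ag_u(x)g_u(x')\nu(\dif u)$ we get
$$
\mE\int_0^T\Big(\iint k_{\pi_s}R_A\,\dif\pi_s\dif\pi_s\Big)\dif s\le C,
$$
and the expression in parentheses is nonnegative. Let $\zeta_l:=T\wedge\inf\{t:d(\pi_t)<1/l\}$. By (\ref{kpi}), on letting $A\uparrow\mU$,
$$
\mE\int_0^{\zeta_l}\cE(\pi_s)\dif s\le2l^2\Big(C+T\sup_{|x-x'|\ge1/l}R(x,x')\Big)<\infty .
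$$

{\bf Step 3.} Let $\zeta:=\zeta_l\wedge\inf\{t:\int_0^t\cE(\pi_s)\dif s\ge l'\}$. The martingale
$$
-\int_0^{t\wedge\zeta}\pi_s(h)\cdot\dif\bar W_s+\int_0^{t\wedge\zeta}\!\int_\mU\frac{\pi_{s-}(g_u)}{1-\pi_{s-}(g_u)}\bar N(\dif s,\dif u)
$$
has nonnegative jumps and a bounded predictable bracket. Its stochastic exponential therefore defines a probability $\mP'\sim\mP$. By Girsanov's theorem, $Y$ has under $\mP'$ the characteristics of the reference law up to time $\zeta$. Continuing it after $\zeta$ with an independent reference noise gives a process with law $\tP$. So $Q_T(\Gamma)=0$ implies $\mP(Y|_{[0,T]}\in\Gamma,\zeta=T)=0$. By Step 2, the events $\{\zeta=T\}$, for $l,l'\in\mathbb N$, cover $\Omega_T$ up to a null set.
\end{proof}

\subsection{The Zakai and Kushner-Stratonovich equations}

Suppose that $P_T\ll Q_T$ for all $T$, and let $Z$ be the density process. The unnormalized filter is $\rho_t:=Z_t\pi_t$, regarded as a functional of $Y$.

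\begin{theorem}[The filtering equations]\label{eqs}
Assume $({\bf H}_X)$, $({\bf H}_\lambda)$ and $P_T\ll Q_T$ for all $T$. Then $\tP$-a.s. $\int_0^t\cE(\rho_s)\dif s<\infty$, and for $F\in C_b^2(\mR^n)$
\begin{align}
\rho_t(F)={}&\rho_0(F)+\int_0^t\rho_s(\cL_sF)\dif s+\int_0^t\rho_s(Fh+\sigma_1^*\nabla F)\cdot\dif\tilde W_s\nonumber\\
&-\int_0^t\!\int_\mU\rho_{s-}(Fg_u)\tilde N(\dif s,\dif u).\label{zak}
\end{align}
Moreover, $\mP$-a.s.,
\begin{align}
\pi_t(F)={}&\pi_0(F)+\int_0^t\pi_s(\cL_sF)\dif s+\int_0^t\big(\pi_s(Fh+\sigma_1^*\nabla F)-\pi_s(F)\pi_s(h)\big)\cdot\dif\bar W_s\nonumber\\
&+\int_0^t\!\int_\mU\Big(\frac{\pi_{s-}(F\lambda(\cdot,u))}{\pi_{s-}(\lambda(\cdot,u))}-\pi_{s-}(F)\Big)\bar N(\dif s,\dif u).\label{ks}
\end{align}
\end{theorem}

\begin{proof}
For bounded $\sF^Y_t$-measurable $H$ we have $\tE[\rho_t(f)H]=\mE[f(X_t)H]$. Hence $M^F_t:=\rho_t(F)-\int_0^t\rho_s(\cL_sF)\dif s$ is a $\tP$-martingale. Let $O$ be a coordinate $\tilde W^l$, or $\tilde N((0,\cdot]\times A)$ with $\nu(A)<\infty$. Under $\mP$ the drift of $F(X)O$ is $O\,\cL F(X)+\beta(X)$, where $\beta=(Fh+\sigma_1^*\nabla F)^l$ or $\beta=-F\int_Ag_u\nu(\dif u)$, respectively. Stop when $|O|$ becomes large and use the same identity. This shows that the $\tP$-drift of $\rho(F)O$ is $O\rho(\cL F)+\rho(\beta)$, so $\langle M^F,O\rangle_t=\int_0^t\rho_s(\beta)\dif s$.

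Every $\tP$-martingale is a constant plus stochastic integrals against $\tilde W$ and $\tilde N$ \cite[Theorem III.4.34]{js}. The brackets identify the integrands, and (\ref{zak}) follows. For $F=1$ the jump integrand is at most $(1-\iota)Z_{s-}$. So $Z$ does not jump to zero and $\rho$ is c\`adl\`ag. The jump integral is also locally square integrable, which is the assertion on the energy. It\^o's formula for $\rho_t(F)/\rho_t(1)$ gives (\ref{ks}).
\end{proof}

\section{The existence of solutions for the Zakai equation and the exact recovery}\label{ex}

Throughout this section, the next one and the appendix, we assume $({\bf H}_\lambda)$ and the following two hypotheses.

\medskip
\noindent$({\bf H}_{\rm hom})$ The coefficients $b_1,\sigma_0,\sigma_1,f_1$ do not depend on $(t,x)$, and $h=0$. Thus $X_t=X_0+\xi_t+\sigma_1W_t$, where $\xi$ is a L\'evy process independent of $W$. The variable $X_0$ has a bounded density $p$. The marks are $u=(z,v)\in\mU=\mR^n\times\mV$, and
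$$
\nu(\dif u)=\dif z\,\nu_0(\dif v),\qquad g_u(x)=\varphi_v(x-z),\qquad 0\le\varphi_v\le(1-\iota)1_{\{|x|\le1\}},
$$
where $\nu_0$ is $\sigma$-finite.

\smallskip
\noindent$({\bf H}_\xi)$ For $t>0$, $\xi_t$ has a density bounded by $\kappa(t):=K(1+1/t)$.
\medskip

Hypothesis $({\bf H}_\xi)$ holds if $n\le2$ and $\sigma_0\sigma_0^*$ is invertible. It also holds if $n=1$ and $\xi$ has an independent stable component of index at least one.

Write $e_q(x):=e^{iq\cdot x}$ and $\mE e_q(\xi_t)=e^{-t\Psi(q)}$. Then $\eta$ has exponent $2\re\Psi$, and
$$
\cD(f)=2(2\pi)^{-n}\int\re\Psi(q)\,|\hat f(q)|^2\dif q .
$$
For $D\subset\mV$ put $R_D(x):=\int_D\int\varphi_v(x+z)\varphi_v(z)\dif z\,\nu_0(\dif v)$, so that $R=R_\mV$. If $\nu_0(D)<\infty$, then $R_D$ is bounded and continuous. We take sets $\mV_k\uparrow\mV$ of finite measure and write $R_k:=R_{\mV_k}$. The density $\bar p(x):=\int p(x+y)p(y)\dif y$ is uniformly continuous, bounded by $\|p\|_\infty$, and positive at $0$.

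\begin{definition}\label{weak}
A \emph{weak solution} of the Zakai equation on $[0,T]$ is a triple $(\mu,\hat W,\hat N)$ on a filtered probability space with the following properties.
\begin{enumerate}
\item[(i)] In that filtration, $\hat W$ is a Brownian motion and $\hat N$ is a Poisson random measure with intensity $\dif t\,\nu(\dif u)$.
\item[(ii)] $\mu$ is an adapted c\`adl\`ag process of finite nonnegative measures, $\mu_0=p\,\dif x$, and $\int_0^T\cE(\mu_s)\dif s<\infty$ a.s.
\item[(iii)] Equation (\ref{zak}) holds for $(\mu,\hat W,\hat N)$ and all $F\in C_b^2(\mR^n)$.
\end{enumerate}
It is \emph{strong} if $\mu$ is adapted to the augmented filtration of $(\hat W,\hat N)$. \emph{Pathwise uniqueness} means that two solutions with the same filtered space and noises coincide. \emph{Uniqueness in law}, or \emph{in joint law}, means that all solutions give the same law to $\mu$, or to $(\mu,\hat W,\hat N)$.
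\end{definition}

The energy condition in (ii) says only that the jump integral is defined for $F=1$. Since $|\mu(Fg_u)|\le\|F\|_\infty\mu(g_u)$, the equation is preserved under bounded pointwise convergence of $F$ and its first two derivatives. So it is enough to check it on $C_c^\infty$, or on the functions $e_q$.

\emph{In all proofs we may take $\sigma_1=0$ and discard $W$.} Indeed, replace each point $(t,z,v)$ of $N$ by $(t,z-\sigma_1W_t,v)$. This adapted and invertible transformation of $Y$ preserves $\tP$. It produces the observation of the signal $X_0+\xi$, together with an independent $W$. It\^o's formula for $e^{-iq\cdot\sigma_1\hat W_t}\mu_t(e_q)$ shows that the same shift carries weak solutions to weak solutions of the equation with $\sigma_1=0$, and conversely.

Call a finite measure $\nu_0'$ on profiles $\varphi_v$ a \emph{finite sensor}, and let $V$ be its overlap. When the signal follows a path $x$, the law of the points $N'$ of this sensor in $(s,t]$ has the density
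$$
\Lambda_{s,t}(x)=\exp\Big\{(t-s)\iint\varphi_v\,\dif z\,\nu_0'(\dif v)\Big\}\prod_{(r,u)\in N',\ s<r\le t}\lambda(x_{r-},u)
$$
with respect to the reference law. The unnormalized filter of the sensor is thus
\begin{equation}\label{kst}
F\mapsto\mE'[F(X'_t)\Lambda_{0,t}(X')].
\end{equation}
Here and below $\mE'$ integrates over an independent primed copy. For paths $x^1,x^2,x^3$ put $A_{ij}:=\int_s^tV(x^i_r-x^j_r)\dif r$. The exponential formula for Poisson measures gives $\tE\Lambda_{s,t}(x)=1$ and
\begin{equation}\label{mom}
\tE\prod_{i=1}^2\Lambda_{s,t}(x^i)=e^{A_{12}},\qquad\tE\prod_{i=1}^3\Lambda_{s,t}(x^i)\le e^{A_{12}+A_{13}+A_{23}} .
\end{equation}
In the last bound we have dropped the term $-\int_s^t\int\prod_{i}g_u(x^i_r)\nu(\dif u)\dif r\le0$ from the exponent.

We next introduce the strength of a sensor. Let $\cV$ be the set of bounded even Borel functions $V\ge0$ which vanish for $|x|>2$. For $a\ge1$, let $G_a$ denote both the $a$-resolvent of $\eta$ and its convolution kernel. By $({\bf H}_\xi)$, $\|G_a\|_2\le\|G_1\|_2\le\int_0^\infty e^{-t}\kappa(t)^{1/2}\dif t<\infty$. For $V\in\cV$ set
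\begin{gather*}
\Phi^V_t(x):=\mE\exp\int_0^tV(x+\eta_s)\dif s,\qquad m_V(t):=\int(\Phi^V_t-1)\dif x,\\
\psi_V:=a\int_0^\infty e^{-at}\Phi^V_t\dif t,\qquad\tau_a(V):=\int V\psi_V\dif x\in[0,\infty].
\end{gather*}
The number $\tau_a(V)$ increases with $V$ and decreases with $a$.

\begin{lemma}\label{two}
Let $V,V'\in\cV$ and $a\ge1$.
\begin{enumerate}
\item[(i)] $\psi_V=1+G_a(V\psi_V)$ and $\tau_a(V)=a^2\int_0^\infty e^{-at}m_V(t)\dif t$.
\item[(ii)] If $\tau_a(V)<\infty$, then $\int Vf^2\dif x\le\cD(f)+a\|f\|_2^2$ for $f\in C_c^\infty$.
\item[(iii)] The map $\theta\mapsto\tau_a(V+\theta V')$ is continuous from $[0,\infty)$ to $[0,\infty]$.
\item[(iv)] If $V'\le V$ and $\tau_a(V)<\infty$, then $\tau_a(V)-\tau_a(V')=\int\psi_{V'}(V-V')\psi_V\dif x$.
\end{enumerate}
\end{lemma}

Take three independent particles $x^i+\xi^i$, and form $A_{ij}$ on $[0,t]$. Put
$$
\Theta_t:=e^{A_{12}+A_{13}+A_{23}}-1-\sum_{i<j}(e^{A_{ij}}-1).
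$$
This quantity is nonnegative and increasing in $t$. Let $\bE$ denote the expectation with $x^1=0$, integrated over $(x^2,x^3)$ with respect to Lebesgue measure. From now on $\delta:=1/(16\pi K)$.

\begin{lemma}\label{three}
Let $V\in\cV$, $a\ge1$ and $\tau:=\tau_a(V)\le2\delta$. Then, for every $t\ge0$,
$$
a\int_0^\infty e^{-as}\bE\Theta_s\,\dif s\le\frac{36\tau^2}{a^2},\qquad a\int_t^\infty e^{-as}m_V(s)\dif s\le\frac{6\tau}{a}e^{-at/2}.
$$
\end{lemma}

Both lemmas are proved in the appendix. We can now state the first main result.

\begin{theorem}[The existence and the exact recovery]\label{exist}
Assume $({\bf H}_\lambda)$, $({\bf H}_{\rm hom})$ and $({\bf H}_\xi)$.
\begin{enumerate}
\item[(i)] If $({\bf S})$ holds, then for every $T$ the law $P_T$ has a square integrable density with respect to $Q_T$, and $\rho$ is a strong solution of the Zakai equation.
\item[(ii)] If $({\bf S})$ fails, then $X$ is $(\sF^Y_t)$-adapted. Moreover, for every $T>0$, $P_T\perp Q_T$ and the Zakai equation has no weak solution on $[0,T]$.
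\end{enumerate}
Furthermore, $({\bf S})$ is equivalent to the following condition.

\smallskip
\noindent$({\bf S}')$ There are $a\ge1$ and a set $\mV_0$ of finite measure such that $\tau_a(R_D)<\delta$ for all $D\subset\mV\setminus\mV_0$ of finite measure.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove (i). Let $\rho^k$ be the unnormalized filter (\ref{kst}) for the points with $v\in\mV_k$. Then $(\rho^k_T(1))_k$ is the martingale of densities of $P_T$ with respect to $Q_T$ on the $\sigma$-algebras generated by these points. By (\ref{mom}), $\tE\rho^k_T(1)^2=\int\bar p\,\Phi^{R_k}_T\dif x$.

Let $\mathcal A$ be the generator of $\eta$, and let $\mathcal P^k_t$ be the Feynman-Kac semigroup of $\mathcal A+R_k$. Since $C_c^\infty$ is a core for $\cD$, condition ({\bf S}) bounds the $L^2$ operator norm of $\mathcal P^k_t$ by $e^{Ct}$, uniformly in $k$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le2\}$. Since $R_k(1-\chi)=0$,
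$$
\Phi^{R_k}_T=\mathcal P^k_T1=1-\chi+\mathcal P^k_T\chi-\int_0^T\mathcal P^k_s\mathcal A\chi\,\dif s .
$$
As $\bar p,\chi,\mathcal A\chi\in L^2$, the martingale is bounded in $L^2$. So $P_T\ll Q_T$ with a square integrable density, and Theorem \ref{eqs} applies. For bounded $F$, $\rho^k_t(F)$ is a conditional expectation of $\rho_t(F)$ and converges to it in $L^2(\tP)$.

{\bf Step 2.} Suppose that $({\bf S}')$ fails. We construct an estimator. By Lemma \ref{two}(iii), we can choose inductively disjoint sets $D_k$ of finite measure and numbers $\theta_k\in(0,1]$ such that
$$
V_k:=\theta_kR_{D_k}\quad\text{satisfies}\quad\tau_k(V_k)=\delta .
$$
Put $\e_k:=8/k$ and $m_k:=m_{V_k}(\e_k)$. Use Lemmas \ref{two}(i) and \ref{three} with $a=k$, monotonicity in time, and $6e^{-4}<1/2$. For the potential $V_k$ they give
\begin{equation}\label{scale}
C^{-1}\e_k\le m_k\le C\e_k,\qquad\bE\Theta_{\e_k}\le C\e_k^2 .
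\end{equation}

Keep each point of $N$ with $v\in D_k$ independently with probability $\theta_k$. The points kept form a finite sensor with overlap $V_k$. Let $\Lambda^k$ be its likelihood. Fix $t>0$ and a bounded, continuous, integrable $F\ge0$. For $t_j:=j\e_k$ and $0\le j<\lfloor t/\e_k\rfloor$, define
$$
Z_{k,j}:=\int F(x)\Big(\mE'\Lambda^k_{t_j,t_{j+1}}(x+\xi'_{\cdot-t_j})-1\Big)\dif x,\qquad S_k:=\frac{\e_k}{m_k}\sum_jZ_{k,j}.
$$
We claim that, as $l\to\infty$,
\begin{equation}\label{lln}
\frac1l\sum_{k\le l}S_k\to0\ \text{ in }L^2(\tP),\qquad\frac1l\sum_{k\le l}S_k\to\int_0^tF(X_s)\dif s\ \text{ in }L^2(\mP).
\end{equation}

Under $\tP$ the $Z_{k,j}$ are independent and centered, and $\tE Z_{k,j}^2\le\|F\|_1\|F\|_\infty m_k$ by (\ref{mom}). Hence $\tE S_k^2\le C$, which proves the first limit.

Under $\mP$ the $Z_{k,j}$ are independent given $X$. Take $X$ as the first path in (\ref{mom}). Since
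$$
e^{A_{12}+A_{13}+A_{23}}-e^{A_{12}}-e^{A_{13}}+1=\Theta+e^{A_{23}}-1,
$$
we get $\mE Z_{k,j}^2\le\|F\|_\infty^2\bE\Theta_{\e_k}+\|F\|_1\|F\|_\infty m_k\le C\e_k$. Thus $\mE\operatorname{Var}(S_k|X)\le C$. It remains to show that $\mE[S_k|X]\to\int_0^tF(X_s)\dif s$ in $L^2$.

{\bf Step 3.} By (\ref{mom}),
$$
U_{k,j}:=\mE[Z_{k,j}|X]=\int F(x)\,\mE'\Big[\exp\int_0^{\e_k}V_k(X_{t_j+s}-x-\xi'_s)\dif s-1\Big]\dif x .
$$
Because $(e^{A_{12}}-1)(e^{A_{13}}-1)\le\Theta$, we have $\mE U_{k,j}^2\le C\e_k^2$. Moreover,
$$
\mE[U_{k,j}\,|\,X_s,\ s\le t_j]=m_k(F*w_k)(X_{t_j}),
$$
where $w_k:=(\Phi^{V_k}_{\e_k}-1)/m_k$ is a probability density. Orthogonality of martingale differences gives
$$
\mE\Big|\mE[S_k|X]-\e_k\sum_j(F*w_k)(X_{t_j})\Big|^2\le C\e_k .
$$
The Markov property yields $m_kw_k(y)=\int_0^{\e_k}\mE\big[(V_k\Phi^{V_k}_{\e_k-s})(y+\eta_s)\big]\dif s$. Hence, for $r>0$,
$$
\int_{|y|>2r}w_k\dif y\le\sup_{s\le\e_k}\mP(|\eta_s|>r)+\frac{\e_k}{m_k}\Big(\int_{|x|>r}V_k\dif x+m_k\sup_{|x|>r}R\Big).
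$$
The right side tends to zero, because $\sum_kV_k\le R$ and $R$ is bounded with bounded support on $\{|x|>r\}$. So $F*w_k\to F$ boundedly and locally uniformly. The Riemann sums converge, and (\ref{lln}) is proved.

The randomness used for thinning is independent of $(X,N)$. So (\ref{lln}) shows that $\int_0^tF(X_s)\dif s$ is $\sF^Y_t$-measurable. By right continuity, $X$ is adapted. With $F>0$, (\ref{lln}) also shows that $P_t\perp Q_t$.

By Step 1, it follows that ({\bf S}) implies $({\bf S}')$. The converse follows from Lemma \ref{two}(ii), monotone convergence and the boundedness of $R_{\mV_0}$.

{\bf Step 4.} It remains to show that a weak solution $(\mu,\hat N)$, under a probability $\hat\mP$, cannot exist if $P_t\perp Q_t$ for all $t>0$. The local martingale $\mu(1)$ has no positive jumps. It is therefore bounded by $2$ up to $\zeta:=t\wedge\inf\{s:\mu_s(1)\ge2\}$. By right continuity we can choose $t\in(0,T]$ with $\hat\mE[\mu_t(1);\zeta=t]>0$.

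Let $f(s,u)=\sum_if_i(s,z)1_{D_i}(v)$ be a finite sum, with disjoint $D_i$ of finite measure and smooth compactly supported $f_i$ with values in $[0,1)$. Put
\begin{gather*}
\Pi_s(\hat N):=\prod_{(r,u)\in\hat N,\ r\le s}(1-f(r,u)),\qquad c_s(x):=\int f(s,u)\lambda(x,u)\nu(\dif u),\\
w_s(x):=\mE\exp\Big\{-\int_s^tc_r(x+\xi_{r-s})\dif r\Big\}.
\end{gather*}
The functions $c$ and $w$ are smooth with bounded derivatives, and $\partial_sw+\cL w=cw$. So $\mu_s(w_s)$ has drift $\mu_s(c_sw_s)$, and at a point $(s,u)$ it jumps to $\mu_{s-}(w_s\lambda(\cdot,u))$. In the product rule for $\Pi_s\mu_s(w_s)$, the jumps of $\Pi$ contribute the drift $-\Pi_s\mu_s(c_sw_s)$. The product is thus a bounded martingale up to $\zeta$, and
\begin{equation}\label{dual}
\hat\mE[\Pi_\zeta(\hat N)\mu_\zeta(w_\zeta)]=\mu_0(w_0)=\mE\Pi_t(N).
\end{equation}

Under the probability $\mu_\zeta(1)\hat\mP$, define a point process $N'$ as follows. It equals $\hat N$ on $[0,\zeta]$. On $(\zeta,t]$ it is the observation of a new signal started with law $\mu_\zeta/\mu_\zeta(1)$. The left side of (\ref{dual}) is the expectation of $\Pi_t(N')$. These functionals determine the law of a point process, so $N'$ has law $P_t$. If $Q_t(\Gamma)=1$, we obtain $P_t(\Gamma)\ge\hat\mE[\mu_t(1);\zeta=t]>0$. This contradicts $P_t\perp Q_t$.
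\end{proof}

\section{The pathwise uniqueness and uniqueness in law}\label{un}

We now show that uniqueness holds exactly under ({\bf D}). Let
$$
\hat R(\dif q):=(2\pi)^{-n}\Big(\int|\hat\varphi_v(q)|^2\nu_0(\dif v)\Big)\dif q,\qquad\gamma_a:=\int_0^\infty e^{-at}\mE R(\eta_t)\dif t,
$$
and define $\hat R_k$ in the same way from $\mV_k$. Then $R_k(x)=\int e_q(x)\hat R_k(\dif q)$, and $\cE(\mu)=\int|\mu(e_q)|^2\hat R(\dif q)$ for finite complex measures $\mu$. The function $\mE R(\eta_t)=\int e^{-2t\re\Psi}\dif\hat R$ is nonincreasing. So $\gamma_a\to0$ as $a\to\infty$ if ({\bf D}) holds, and $\gamma_a=\infty$ for all $a$ otherwise. We also have
\begin{equation}\label{posdef}
\mE R_k(x+\eta_t)\le\mE R_k(\eta_t),\qquad\int\frac{\hat R(\dif q')}{a+2\re\Psi(q+q')}\le\gamma_a .
\end{equation}
The first bound uses $\hat R_k\ge0$. The second follows from $|\mE[R_k(\eta_t)e_q(\eta_t)]|\le\mE R_k(\eta_t)$ by integrating in $t$ and letting $k\to\infty$.

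\begin{theorem}[The uniqueness]\label{uniq}
Assume $({\bf H}_\lambda)$, $({\bf H}_{\rm hom})$, $({\bf H}_\xi)$ and $({\bf D})$. Then $({\bf S})$ holds, and the Zakai equation has pathwise uniqueness and uniqueness in joint law on every $[0,T]$.
\end{theorem}

\begin{proof}
Take $a\ge1$ with $\gamma_a\le1/2$. By (\ref{posdef}), $G_aR_k\le1/2$. Hence $\psi_{R_k}=\sum_{j\ge0}(G_aR_k)^j1\le2$, where $R_k$ acts by multiplication. Lemma \ref{two}(ii) gives ({\bf S}).

Let $\mu^1,\mu^2$ be solutions with the same noise, and let $\Delta:=\mu^1-\mu^2$. Put
$$
\zeta:=T\wedge\inf\Big\{t:\int_0^t\cE(\mu^1_s+\mu^2_s)\dif s\ge l\Big\},\qquad f(q):=\hat\mE\int_0^\zeta e^{-at}\cE(e_q\Delta_t)\dif t .
$$
Since $g_u\ge0$, we have $f\le l$. As $\cL e_q=-\Psi(q)e_q$,
$$
\Delta_t(e_q)=-\int_0^t\!\int_\mU e^{-(t-s)\Psi(q)}\Delta_{s-}(e_qg_u)\big(\hat N(\dif s,\dif u)-\dif s\,\nu(\dif u)\big).
$$
The It\^o isometry gives
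$$
\hat\mE\int_0^\zeta e^{-at}|\Delta_t(e_q)|^2\dif t\le\frac{f(q)}{a+2\re\Psi(q)} .
$$
Replace $q$ by $q+q'$ and integrate against $\hat R(\dif q')$. By (\ref{posdef}), $\sup f\le\frac12\sup f$. So $f=0$, and the formula for $\Delta_t(e_q)$ shows that $\Delta=0$ on $[0,\zeta]$. Letting $l\to\infty$ proves pathwise uniqueness. Every weak solution therefore equals $\rho$ evaluated at its own noise, and this fixes the joint law.
\end{proof}

\begin{theorem}[The nonuniqueness]\label{nonuniq}
Assume $({\bf H}_\lambda)$, $({\bf H}_{\rm hom})$ and $({\bf H}_\xi)$. Suppose that $({\bf S})$ holds and $({\bf D})$ fails. Then for every $T>0$ the Zakai equation has a weak solution $\mu$ on $[0,T]$ such that $\mu(1)$ is a square integrable martingale and
$$
\hat\mE\mu_T(1)^2>\tE\rho_T(1)^2 .
$$
In particular, neither uniqueness in law nor pathwise uniqueness holds on $[0,T]$.
\end{theorem}

We obtain $\mu$ as a limit of filters, by means of the next lemma. Its proof is in the appendix.

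\begin{lemma}\label{limit}
Let $\mu^k$ be the unnormalized filter {\rm(\ref{kst})} for the points of $N$ with $v\in\mV_k$, together with an auxiliary finite sensor with overlap $V'_k$. Under $\tP$ the auxiliary points are taken independent of $N$. For $j\le k$ put
$$
\epsilon_{j,k}(t):=\tE\int_0^t\!\iint(R_k-R_j+V'_k)(x-x')\mu^k_s(\dif x)\mu^k_s(\dif x')\dif s .
$$
Suppose that for all $t$
\begin{equation}\label{hyp}
\sup_k\tE\mu^k_t(1)^3<\infty,\qquad\lim_{j\to\infty}\limsup_{k\to\infty}\epsilon_{j,k}(t)=0 .
\end{equation}
Then there is a weak solution $\mu$ of the Zakai equation such that $\mu(1)$ is a square integrable martingale and, along a subsequence, $\tE\mu^k_t(1)^2\to\hat\mE\mu_t(1)^2$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{nonuniq}]
{\bf Step 1.} We choose the auxiliary sensors. Since $aG_a\bar p\to\bar p$ uniformly, there are $c,r_0>0$ with $aG_a\bar p\ge c$ on $\{|x|\le r_0\}$ for all large $a$. Condition $({\bf S}')$ holds by Theorem \ref{exist}, and it persists when $a$ or $\mV_0$ is enlarged. Fix $a$ so large that both statements apply and
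\begin{equation}\label{a}
12\|p\|_\infty e^{-aT/2}\le c/4 .
\end{equation}
If $\tau_a(V)\le2\delta$, Lemma \ref{two}(i) gives $\|\psi_V-1\|_2\le2\delta\|G_1\|_2$. Therefore
\begin{equation}\label{far}
\int_{|x|>r}(R-R_D)\psi_V\dif x\le\omega(D,r),
\end{equation}
where
$$
\omega(D,r):=\|(R-R_D)1_{\{|x|>r\}}\|_1+2\delta\|G_1\|_2\|(R-R_D)1_{\{|x|>r\}}\|_2 .
$$
By $({\bf H}_\lambda)$, $\omega(D,r)\to0$ as $D\uparrow\mV$. Enlarge $\mV_0$ so that $\omega(\mV_0,r_0)\le\delta/2$, and take $\mV_k\supset\mV_0$. Put $\check R_k:=R_k-R_0$. Then $\tau_a(\check R_k)<\delta$.

The $k$-th auxiliary sensor has the single profile $(1-\iota)1_{\{|x|\le1/k\}}$, so its overlap $V'_k$ vanishes for $|x|>2/k$. By Lemma \ref{two}(iii) and the bound $\tau_a(V)\ge\|V\|_1$, its intensity can be chosen so that
$$
V_k:=\check R_k+V'_k\quad\text{satisfies}\quad\tau_a(V_k)=2\delta .
$$
The total overlap for $\mu^k$ is $R_0+V_k$.

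{\bf Step 2.} We verify (\ref{hyp}). By (\ref{mom}) and Lemma \ref{three} applied to $V_k$,
$$
\tE\mu^k_t(1)^3\le e^{3t\|R_0\|_\infty}\big(1+3\|p\|_\infty m_{V_k}(t)+\|p\|_\infty^2\bE\Theta_t\big)\le C_t .
$$
By (\ref{mom}) and the symmetry of the Feynman-Kac semigroup,
$$
\epsilon_{j,k}(t)\le\|p\|_\infty e^{t\|R_0\|_\infty}\int_0^t\!\int(V_k-\check R_j)\Phi^{V_k}_s\dif x\dif s\le C_t\int(V_k-\check R_j)\psi_{V_k}\dif x .
$$
On the other hand, Lemma \ref{two}(iv) gives
$$
\int\psi_{\check R_j}(V_k-\check R_j)\psi_{V_k}\dif x\le2\delta .
$$
Here the failure of ({\bf D}) enters. The continuous functions $G_a\check R_j\le\psi_{\check R_j}$ increase with $j$, and $G_a\check R_j(0)\uparrow\infty$. Given $L>0$, there is thus $r>0$ such that $\psi_{\check R_j}\ge L$ on $\{|x|\le r\}$ for all large $j$. For $k>2/r$ the function $V'_k$ vanishes outside this ball, so (\ref{far}) yields
$$
\int(V_k-\check R_j)\psi_{V_k}\dif x\le\frac{2\delta}{L}+\omega(\mV_j,r).
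$$
Letting $k$, then $j$, then $L$ tend to infinity proves (\ref{hyp}).

{\bf Step 3.} We show that the limit differs from $\rho$. The function $V_k\psi_{V_k}-\check R_k\psi_{\check R_k}$ is nonnegative and has integral at least $\delta$. For large $k$, at most $\delta/2$ of this integral comes from $\{|x|>r_0\}$, by (\ref{far}). Hence
$$
\int\bar p\,(\psi_{V_k}-\psi_{\check R_k})\dif x=\int(G_a\bar p)\,(V_k\psi_{V_k}-\check R_k\psi_{\check R_k})\dif x\ge\frac{c\delta}{2a}.
$$
The difference $\Phi^{V_k}_t-\Phi^{\check R_k}_t$ increases with $t$, and it increases when $R_0$ is added to both potentials. By Lemma \ref{three} and (\ref{a}),
\begin{align*}
\tE\mu^k_T(1)^2-\tE\rho^k_T(1)^2&\ge a\int_0^Te^{-at}\int\bar p\,\big(\Phi^{V_k}_t-\Phi^{\check R_k}_t\big)\dif x\dif t\\
&\ge\frac{c\delta}{2a}-\frac{12\delta}{a}\|p\|_\infty e^{-aT/2}\ge\frac{c\delta}{4a}.
\end{align*}
Since $\rho^k_T(1)\to\rho_T(1)$ in $L^2$, Lemma \ref{limit} gives the required $\mu$. The functional $\rho$ of the noise of $\mu$ is a second solution on the same space.
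\end{proof}

As in \cite{q}, a weak solution of (\ref{ks}) consists of a probability-valued process $\pi$, a Brownian motion, and a point process with compensator $\pi_{t-}(\lambda(\cdot,u))\dif t\,\nu(\dif u)$, which together satisfy (\ref{ks}).

\begin{corollary}
Under the assumptions of Theorem \ref{nonuniq}, uniqueness in joint law fails for the Kushner-Stratonovich equation with initial value $p\,\dif x$ on every $[0,T]$.
\end{corollary}

\begin{proof}
Let $\mu$ be either of the two solutions above. By the theorems of Girsanov and It\^o, $(\mu/\mu(1),\hat W,\hat N)$ solves (\ref{ks}) under $\mu_T(1)\hat\mP$. With $\pi=\mu/\mu(1)$, the process $\mu(1)$ is the stochastic exponential of $-\iint\pi_{s-}(g_u)(\hat N(\dif s,\dif u)-\dif s\,\nu(\dif u))$. So the joint law of $(\pi,\hat N)$ determines the mean of $\mu_T(1)$ under the new probability. This mean is $\hat\mE\mu_T(1)^2$, which differs for the two solutions.
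\end{proof}

The uniqueness argument of \cite{q} uses $L^2$ estimates for the density of the filter. The next result, proved in the appendix, shows that a density exists only under ({\bf D}).

\begin{proposition}\label{reg}
Assume $({\bf H}_\lambda)$, $({\bf H}_{\rm hom})$, $({\bf H}_\xi)$ and $({\bf S})$, and let $t>0$. If $({\bf D})$ holds, then $\rho_t$ has a density with $\tE\|\rho_t\|_2^2<\infty$. If $({\bf D})$ fails, then $\mP$-a.s. $\pi_t$ is singular to Lebesgue measure and $\pi_s$ has no atoms for almost every $s$.
\end{proposition}

\section{Conclusion}\label{con}

For the homogeneous systems considered here, the Hellinger condition is not the boundary of the filtering theory. There are two boundaries: ({\bf S}) decides whether the Zakai equation can be solved, and ({\bf D}) decides whether it determines the filter. The first criterion extends to nonlinear drifts and sensors.

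\begin{corollary}\label{drift}
Assume $({\bf H}_\lambda)$ and $({\bf H}_{\rm hom})$, except that $b_1(t,x)$ and $h(t,x)$ may be arbitrary bounded Borel functions. Let $n\le2$, let $\sigma_0\sigma_0^*$ be invertible, and define $\cD$ from $\sigma_0$ and $f_1$ as before. If $({\bf S})$ holds, then $P_T\ll Q_T$ for all $T$, and {\rm(\ref{zak})} and {\rm(\ref{ks})} hold. Otherwise $P_T\perp Q_T$ for all $T>0$, and $X$ is $(\sF^Y_t)$-adapted.
\end{corollary}

\begin{proof}
On $[0,T]$, an equivalent change of measure makes $\tilde W$ and
$$
B+\int_0^\cdot\sigma_0^*(\sigma_0\sigma_0^*)^{-1}(b_1-\sigma_1h)(s,X_s)\dif s
$$
independent Brownian motions. It does not change the conditional law of $N$. So the law of $(X,Y)$ is equivalent to that of a homogeneous system which satisfies $({\bf H}_\xi)$. Apply Theorems \ref{exist} and \ref{eqs}.
\end{proof}

\begin{example}\label{discs}
Let $n=2$ and $X=X_0+\sqrt{1-\varrho^2}\,B+\varrho W$, where $|\varrho|<1$ and $X_0$ has a bounded density. Then $\cD(f)=(1-\varrho^2)\|\nabla f\|_2^2$. The observer sees $W$ and a Poisson stream of discs. Each disc which covers the signal is deleted with probability $c\in(0,1)$. That is,
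$$
\varphi_r=c1_{\{|x|\le r\}},\qquad\nu_0(\dif r)=\gamma r^{-5}\big(\log\tfrac1r\big)^{-\beta}\dif r,\quad0<r<e^{-1},
$$
with $\beta,\gamma>0$. Put $\gamma_c:=(1-\varrho^2)/(2\pi c^2)$. Then:
\begin{center}
\begin{tabular}{ll}
$\beta>2$: & the Zakai equation has a unique solution;\\
$\beta=2$, $\gamma\le\gamma_c$: & it has solutions with different laws;\\
$\beta=2$, $\gamma>\gamma_c$, or $\beta<2$: & it has no solution, and $\pi_t=\delta_{X_t}$.
\end{tabular}
\end{center}

To check this, let $A(s)$ be the area common to two unit discs at distance $s$, and let $\ell:=\log(1/|x|)$. Since $\int_0^2sA(s)\dif s=\pi/2$, as $x\to0$ we have
$$
R(x)=\frac{c^2\gamma}{|x|^2}\int_{e|x|}^2\frac{sA(s)\,\dif s}{(\ell+\log s)^\beta}=\frac{\pi c^2\gamma}{2|x|^2\ell^\beta}\big(1+O(1/\ell)\big).
$$
Condition ({\bf D}) says that $R\ell$ is integrable near $0$, which means $\beta>2$. Leray's inequality \cite{le} states that
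$$
\|\nabla f\|_2^2\ge\frac14\int\frac{f^2\,\dif x}{|x|^2\log^2(r_0/|x|)},\qquad f\in C_c^\infty(\{|x|<r_0\}).
$$
Here $\log^{-2}(r_0/|x|)\ge\ell^{-2}(1+2\ell^{-1}\log(1/r_0))$, which absorbs the term $O(1/\ell)$ when $r_0$ is small. A smooth partition $\chi_1^2+\chi_2^2=1$ then gives ({\bf S}) for $\beta=2$ and $\gamma\le\gamma_c$.

In the remaining cases, use the sharpness of the constant $1/4$ in the one-dimensional Hardy inequality in the variable $\ell$. For some $\e>0$ and every small $r_0$, it provides a radial $f\ne0$ supported in $\{|x|<r_0\}$ with $\int Rf^2\dif x\ge(1+\e)\cD(f)$. Since $\cD(f)\ge C^{-1}r_0^{-2}\|f\|_2^2$, condition ({\bf S}) fails.
\end{example}

We have not determined the threshold for exact recovery when $n\ge3$, where Lemma \ref{three} is unavailable. The uniqueness criterion is proved only for homogeneous systems.

\section{Appendix}

\noindent{\bf The proof of Lemma \ref{two}.}
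Expanding the exponential gives $\psi_V=\sum_{j\ge0}(G_aV)^j1$, where $V$ acts by multiplication. This proves the first formula in (i). The second follows by integrating in $x$, since $\|G_a\|_1=1/a$.

The operator $\cK_V:=V^{1/2}G_aV^{1/2}$ is positive semidefinite and has a nonnegative kernel. It is Hilbert-Schmidt because $G_a\in L^2$. We have
$$
\tau_a(V)=\sum_{j\ge0}\langle V^{1/2},\cK_V^jV^{1/2}\rangle .
$$
This is finite if $\|\cK_V\|<1$. If $\|\cK_V\|\ge1$, there is a unit eigenfunction $f\ge0$ for the eigenvalue $\|\cK_V\|$, and it vanishes where $V=0$. Every term is then at least $\langle f,V^{1/2}\rangle^2>0$. Hence
$$
\tau_a(V)<\infty\iff\|G_a^{1/2}VG_a^{1/2}\|=\|\cK_V\|<1 .
$$
This gives (ii). It also shows that $\{\theta:\tau_a(V+\theta V')<\infty\}$ is relatively open in $[0,\infty)$. As $\tau_a(V+\theta V')$ is a power series in $\theta$ with nonnegative coefficients, (iii) follows by monotone convergence.

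Finally, let $I:=\langle V'\psi_{V'},G_a(V\psi_V)\rangle$. It is finite because $V^{1/2}\psi_V=(1-\cK_V)^{-1}V^{1/2}\in L^2$. By (i), $\int\psi_{V'}V\psi_V\dif x=\tau_a(V)+I$ and $\int\psi_{V'}V'\psi_V\dif x=\tau_a(V')+I$. Subtraction gives (iv). \qed

\medskip
\noindent{\bf The proof of Lemma \ref{three}.}
For a pair $J=\{i,j\}$, let $V_J(r)$ be $V$ evaluated at the difference of particles $i$ and $j$ at time $r$. Expand the exponential in time-ordered products. This gives
$$
a\int_0^\infty e^{-as}\Theta_s\dif s=\sum_{l\ge2}\ \sum_{(J_1,\dots,J_l)}\int_{0<r_1<\dots<r_l}e^{-ar_l}\prod_{i=1}^lV_{J_i}(r_i)\,\dif r,
$$
where the inner sum is over the words which are not constant. Split each word into maximal constant runs. There are $k\ge2$ runs, with labels $I_1,\dots,I_k$, and the labels can be chosen in $3\cdot2^{k-1}$ ways. Let $u_1$ be the starting time of the first run. For $j\ge2$, let $u_j$ be the gap between runs $j-1$ and $j$. Then $r_l$ is the sum of the $u_j$ and of the durations of the runs.

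We integrate out the runs from the last to the first. Condition on the past at the starting time $s$ of run $k$. Sum over the length of this run and integrate over its inner times, including the discount for its duration. The result is $\sum_{j\ge0}V(G_aV)^j1=V\psi_V$, evaluated at the difference of the pair $I_k$ at time $s$.

Let $k\ge3$. One particle of $I_k$ does not belong to $I_{k-1}$. Consider its increment from the end of run $k-2$ to time $s$. This increment is independent of all the earlier factors and of the rest of the difference of the pair $I_k$. Its density is at most $\kappa(u_{k-1}+u_k)$. So run $k$ contributes at most $\tau\kappa(u_{k-1}+u_k)$, and we can repeat the argument with run $k-1$.

Suppose now that two runs remain. On functions of the differences of the particles, $\bE$ is invariant under relabelling, so we may assume $I_1=\{1,2\}$. The Lebesgue integral over $x^3$ gives a factor $\tau$ for the second run, and the one over $x^2$ gives $\tau$ for the first. Each choice of labels thus contributes at most
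$$
\tau^k\int_{\mR_+^k}\prod_{j=1}^ke^{-au_j}\prod_{j=3}^k\kappa(u_{j-1}+u_j)\dif u\le\frac{\tau^k}{a^2}\int_{\mR_+^k}\prod_{j=1}^ke^{-u_j}\prod_{j=3}^k\kappa(u_{j-1}+u_j)\dif u .
$$
Here we used $\kappa(u/a)\le a\kappa(u)$.

Let $w(u):=1+u^{-1/2}$. Then $e^{-u}w(u)\le2u^{-1/2}$ and $\int_0^\infty e^{-u}w(u)\dif u<3$. Also $\int_0^\infty v^{-1/2}(u+v)^{-1}\dif v=\pi u^{-1/2}$. Therefore
$$
\int_0^\infty e^{-v}\kappa(u+v)w(v)\dif v\le2\pi Kw(u).
$$
Since $w\ge1$, the last $k$-fold integral is at most $3(2\pi K)^{k-2}$. Summing over the labels and over $k$, and using $4\pi K\tau\le1/2$, we get
$$
a\int_0^\infty e^{-as}\bE\Theta_s\dif s\le\frac{18\tau^2}{a^2}\sum_{k\ge2}(4\pi K\tau)^{k-2}\le\frac{36\tau^2}{a^2}.
$$
Conditioning on the first particle and applying Jensen's inequality gives
$$
m_V(s)^2\le\bE[(e^{A_{12}}-1)(e^{A_{13}}-1)]\le\bE\Theta_s .
$$
The second assertion now follows from the Cauchy-Schwarz inequality. \qed

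\medskip
\noindent{\bf The proof of Lemma \ref{limit}.}

{\bf Step 1.} We prove tightness. For a measure-valued process $\mu$ put
\begin{align*}
M_t(\mu)&:=\mu_t(F)-\mu_0(F)-\int_0^t\mu_s(\cL F)\dif s,\\
I^j_t(\mu)&:=-\int_0^t\!\int_{\mR^n\times\mV_j}\mu_{s-}(Fg_u)\tilde N(\dif s,\dif u).
\end{align*}
Each $\mu^k$ solves the Zakai equation of its own finite sensor. Hence $M(\mu^k)-I^j(\mu^k)$ is a martingale, and
\begin{equation}\label{rem}
\tE|M_t(\mu^k)-I^j_t(\mu^k)|^2\le\|F\|_\infty^2\epsilon_{j,k}(t).
\end{equation}
By Doob's inequality, $\tE\sup_{s\le t}\mu^k_s(1)^2\le C$. So for stopping times $\zeta\le\zeta'\le(\zeta+\e)\wedge t$,
\begin{equation}\label{ald}
\tE|\mu^k_{\zeta'}(F)-\mu^k_\zeta(F)|^2\le C\big(\e^2+\|R_j\|_\infty\e+\epsilon_{j,k}(t)\big).
\end{equation}
By (\ref{hyp}) and Aldous's criterion, $(\mu^k(F))_k$ is tight for each $F\in C_b^2$. For $s\le t$, the mass $\mu^k_s(|x|>L)$ is bounded by the nonnegative martingale $\mE'[\Lambda_{0,s}(X');\sup_{r\le t}|X'_r|>L]$. Its mean does not depend on $k$ and tends to $0$ as $L\to\infty$. The maximal inequality therefore gives compact containment. Compact containment and tightness of all the $\mu^k(F)$ imply tightness of $(\mu^k)$ in the Skorokhod space \cite{ja}.

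A tight sequence has a stably convergent subsequence \cite{jm}. Thus, on an extension of the space of $N$, there is a c\`adl\`ag $\mu$ such that $(H(N),\mu^k)$ converges in law to $(H(N),\mu)$ for every measurable vector $H$. By (\ref{ald}), $\mu$ has no fixed times of discontinuity, so the finite-dimensional distributions converge.

The points of $N$ after time $t$ are independent of $(N,\mu^k)$ up to $t$, and this property passes to the limit. So $N$ is a Poisson random measure in the usual augmentation of the filtration of $(N,\mu)$. The bound on third moments shows that $\mu(1)$ is a square integrable martingale and that second moments converge. It also shows that the mean measure of $\mu_s$, like that of $\mu^k_s$, is the law of $X_s$. For both processes, therefore,
\begin{equation}\label{mean}
\text{the mean of }|\mu_s(f)|\text{ is at most }\|p\|_\infty\|f\|_1 .
\end{equation}

{\bf Step 2.} We identify the equation. Fix $F\in C_c^\infty$ and $j$. Only a set $A$ of marks with $\nu(A)<\infty$ contributes to $I^j$. On this set, $\mE|\iint\beta\,\dif\tilde N|\le2\mE\iint|\beta|\dif\nu\dif s$ for predictable $\beta$. Approximate $u\mapsto Fg_u$ in $L^1(A;L^1(\mR^n))$ by simple functions $\sum_i1_{A_i}(u)f_i$ with $f_i\in C_c^\infty$, and then discretize time. By (\ref{mean}) and (\ref{ald}), $I^j_t$ is approximated in $L^1$ by finite sums
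$$
-\sum_{i,l}\mu_{t_l}(f_i)\,\tilde N((t_l,t_{l+1}]\times A_i).
$$
The error can be made arbitrarily small for $\mu$ and, in the upper limit as $k\to\infty$, for $\mu^k$. These sums converge in law jointly with $M_t$. Hence $M_t(\mu^k)-I^j_t(\mu^k)$ converges in law to $M_t(\mu)-I^j_t(\mu)$. By (\ref{rem}), (\ref{hyp}) and Fatou's lemma, $I^j_t(\mu)\to M_t(\mu)$ in $L^2$ as $j\to\infty$.

Finally, $R_j$ is bounded and continuous. The It\^o isometry for $\mu^k(1)$ gives
$$
\hat\mE\int_0^t\!\iint R_j(x-x')\mu_s(\dif x)\mu_s(\dif x')\dif s\le\sup_k\tE\mu^k_t(1)^2 .
$$
So $\hat\mE\int_0^t\cE(\mu_s)\dif s<\infty$, and $I^j_t(\mu)$ converges to the integral over all of $\mU$. Thus $\mu$ is a weak solution. \qed

\medskip
\noindent{\bf The proof of Proposition \ref{reg}.}
The measure $\rho^k_t$ has the density $y\mapsto\mE'[p(y-\xi'_t)\Lambda_{0,t}(y-\xi'_t+\xi'_\cdot)]$. By (\ref{mom}) and time reversal of $\eta$, $\tE\|\rho^k_t\|_2^2\le\|p\|_2^2\Phi^{R_k}_t(0)$. Under ({\bf D}) we have $\psi_{R_k}\le2$ for a suitable $a$, so $\Phi^{R_k}_t\le2e^{at}$. Since $\rho^k_t(e_q)\to\rho_t(e_q)$ in $L^2$, the first claim follows from Plancherel's theorem and Fatou's lemma.

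Now let ({\bf D}) fail. Then $R(0)=\infty$, so a measure of finite energy has no atoms. By Theorem \ref{eqs}, this applies to $\pi_s$ for almost every $s$.

For singularity, note that $d_k:=\int_0^t\mE R_k(\eta_s)\dif s\to\infty$, and define
$$
S_k(y,N):=-\frac1{d_k}\int_0^t\!\int_{\mR^n\times\mV_k}\mE'g_u(y-\xi'_{t-s})\,\tilde N(\dif s,\dif u).
$$
For every $y$ we have $\tE S_k(y,N)^2=1/d_k$. The reversed process $\xi^*_s:=X_{(t-s)-}-X_{t-}$ has the law of $-\xi$. Under $\mP$, given $X$, the variable $S_k(X_t,N)$ has variance at most $1/d_k$ and mean
$$
J_k=\frac1{d_k}\int_0^t\mE'R_k(\xi^*_s+\xi'_s)\dif s .
$$
We have $\mE J_k=1$. The Markov property and the first bound in (\ref{posdef}) give $\mE J_k^2\le2$.

Condition ({\bf S}) implies $R\in L^1$. So the part of $J_k$ coming from $s>\e$ has mean at most $t\kappa(\e)\|R\|_1/d_k\to0$. Any weak $L^2$ limit point of $(J_k)$ is therefore measurable with respect to the germ of $\xi^*$ at $0$. By Blumenthal's zero-one law it equals $1$. By Mazur's lemma, suitable convex combinations of the $S_k$, with indices tending to infinity, converge in $L^2$ to $1$ under the law of $(X_t,N)$. The same combinations converge to $0$ under $\operatorname{Law}(X_t)\otimes Q_t$.

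Hence there is a set $\Gamma$ which carries the first law and is null for the second. We may assume that the density of $X_t$ is positive at every $y$ with $(y,N)\in\Gamma$. As $P_t\ll Q_t$, the section $\{y:(y,N)\in\Gamma\}$ is $\mP$-a.s. Lebesgue null, and it carries $\pi_t$. \qed

\end{document}
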